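# Long-Ballot Democracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a well-chosen cost of voting protect the majority when several questions share one ballot? For a single question, Gersbach, Schichl and Tejada (2025) show that the majority is never behind in expectation. Its only equilibrium ties occur in a window of intermediate costs of order $N^{-1/2}$, where $N$ is the size of the electorate. We keep their Poisson model, with partisans and a common cost $c$, and let an agenda setter add questions. She chooses how opinions on them are distributed and correlated. Their stakes are of order $c\sqrt N$ and equal for all citizens. We show that, if $N$ and $c\sqrt N$ are large, she can prescribe the turnout of every group of non-partisans, to any given accuracy and in *every* equilibrium. This holds for any initial ballot and all but finitely many values of the partisan share. At such costs, three added questions suffice to reverse a single referendum, provided that the minority outnumbers the majority's partisans. Below the window no such control exists: whatever is added, some equilibrium keeps the majority ahead.

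## 1 Introduction

Referendums rarely come alone. In Switzerland and in many American states, a citizen pays the cost of voting once and then answers a list of questions. Whoever draws up the list can affect a given referendum without changing its wording, for instance by adding

- a close race, which raises everybody's benefit from voting, or
- a related question, whose trailing side has a slightly stronger reason to vote than its leading side.

We ask how much power this confers. Our starting point is Gersbach, Schichl and Tejada (2025), henceforth GST. They study one referendum in which a share $p$ of the citizens always vote and all others face the same cost. If the minority outnumbers the majority's partisans, there is a "Midcost" window of costs at which one equilibrium is a coin toss. GST recommend choosing a cost above or below it.

We let an agenda setter add questions to their model. She may choose any joint distribution of opinions on the new questions, but all citizens have the same cost and the same stake in each question. Thus she cannot add a question that matters only to her supporters. We ask what she can achieve in every equilibrium, and obtain three main results.

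First, high costs no longer protect the majority. Above an explicit cost, one unrelated and evenly divided question makes the coin toss the only equilibrium outcome (Theorem 1). If $N$ and $c\sqrt N$ are large, three added questions make the minority win in every equilibrium, with probability exponentially close to one (Theorem 2). Both results hold whenever the Midcost window is non-empty. The added stakes are of order $c\sqrt N$.

Second, for large $N$ and $c\sqrt N$, the agenda setter can choose the electorate. Take any initial ballot, any partisan share outside a finite exceptional set, and any target for the turnout of each group of non-partisans. There is a list of added questions under which every equilibrium is close to the target (Theorem 3). Hence she can enforce exactly those outcomes that are arithmetically possible, given that partisans vote.

Third, this power is absent below the Midcost window. There, every extended ballot has an equilibrium in which all the original majorities lead (Theorem 4). The order $N^{-1/2}$ of our cost threshold is therefore sharp.

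In one-question models with equal stakes and a common cost distribution, the minority's stronger incentive to vote can offset the majority's lead but does not reverse it (Goeree and Großer, 2007; Taylor and Yildirim, 2010; Herrera et al., 2014). Minorities do win when they have higher stakes or lower costs (Campbell, 1999; Krishna and Morgan, 2015), which we rule out. Arzumanyan and Polborn (2017) study costly voting with three candidates, and Meir and Ghalme (2025) study near-ties under heuristic beliefs. Meredith (2009) and Anzia (2011) examine how the timing of a vote selects its electorate. Ahn and Oliveros (2012) analyze simultaneous referendums without voting costs. Our second result resembles McKelvey's (1976) theorem on agenda control, although here there is a single round of voting and control works only through turnout. We know of no earlier result of this kind for costly voting.

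Section 2 presents the model and Section 3 the tools. Section 4 contains the results. Section 5 gives an equivalent model with equal stakes, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Model

### 2.1 The Set-up

A *ballot* has a finite set of yes–no questions, each with a stake $\lambda_j>0$. The population is divided into a finite set $S$ of groups with shares $\pi(s)>0$. Group $s$ holds opinion $s_j\in\{+1,-1\}$ on question $j$.

The number of citizens is Poisson with mean $N$ (Myerson, 1998). Each citizen draws a group from $\pi$ and is independently a partisan with probability $p\in(0,1)$. Partisans always vote. Any other citizen pays $c>0$ if she votes, however long the ballot is. Voters answer every question sincerely, which is weakly dominant. Each question is decided by simple majority, with a fair coin breaking ties. A citizen gains $\lambda_j$ if her side wins question $j$.

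A *profile* $t\in[p,1]^S$ lists the turnout rates of the groups, partisans included. Its turnout and margins are
$$\tau(t)=\sum_s\pi(s)t(s),\qquad \delta_j(t)=\sum_s\pi(s)t(s)s_j .$$
We write
$$T=N\tau,\qquad d_j=N\delta_j,\qquad z_j=d_j/\sqrt T,\qquad \kappa=c\sqrt{2\pi N}.$$
A profile *ties* question $j$ if $\delta_j=0$.

We fix an original ballot with set of questions $G$. An *extension* splits its groups into subgroups and adds questions, without changing opinions or stakes on $G$. Averaging over subgroups turns a profile of the extension into a profile of the original ballot, its *aggregate*. An added question is *neutral* if opinions on it are given by a fair coin, independent of all other characteristics.

An *agenda* is an extension whose shares and opinions do not depend on $N$ or $c$, and in which each added question $j$ has stake $\lceil\rho_j\kappa\rceil$ for a constant $\rho_j>0$. A statement holds *at high costs* if there are $N_0$ and $\kappa_0$ such that it holds whenever $N\ge N_0$ and $\kappa\ge\kappa_0$.

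### 2.2 Equilibrium Conditions

Consider a citizen whose side leads by $d$ expected votes out of $T$. Put $y=\sqrt{T^2-d^2}$. By Proposition 1 of GST, her vote raises her side's probability of winning by
$$R(d)=\frac{e^{-T}}2\Big(I_0(y)+(T-d)\frac{I_1(y)}y\Big),$$
where $I_0$ and $I_1$ are modified Bessel functions. The benefit of voting for group $s$ is therefore
$$V(s)=\sum_j\lambda_jR(s_jd_j).$$

A profile is an *equilibrium* if $V(s)\ge c$ whenever $t(s)>p$, and $V(s)\le c$ whenever $t(s)<1$. Equivalently,
$$\sum_s\pi(s)\big(V(s)-c\big)\big(t'(s)-t(s)\big)\le0\quad\text{for all profiles }t'. \tag{1}$$

We have $R(0)=g(T)/2$, where $g(T)=e^{-T}(I_0(T)+I_1(T))$. GST show that $g$ is decreasing.

The *single referendum* of GST has one question with stake $1$, and two groups $A$ and $B$ with shares $p_A>p_B$. If $pp_A<p_B$, its Midcost window is the non-empty interval with endpoints
$$\underline c=\tfrac12g(2Np_B),\qquad \overline c=\tfrac12g(2Npp_A).$$

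### 2.3 The winning side

A tied question is a coin toss. Otherwise the leading side wins with probability above $1/2$. If the two sides expect $a>b$ votes, the Chernoff bound gives
$$\mathbb P(\text{the leading side loses question }j)\le e^{-(\sqrt a-\sqrt b)^2}\le e^{-z_j^2/2}\le e^{-N\delta_j^2/2}. \tag{2}$$

## 3 Mathematical Tools and Simplifications

### 3.1 Mathematical Tools

We use two classical results.

*Hartman and Stampacchia (1966).* Let $K\subset\mathbb R^n$ be non-empty, compact and convex, and let $\Phi:K\to\mathbb R^n$ be continuous. Then some $x\in K$ satisfies $\Phi(x)\cdot(x'-x)\le0$ for all $x'\in K$. By (1), every ballot therefore has an equilibrium.

*Hoffman (1952).* For every matrix $\mathbf A$ there is a constant $C$ with the following property. Whenever the set $\{x':\mathbf Ax'\le b\}$ is non-empty, every $x$ lies within distance $C\|(\mathbf Ax-b)^+\|$ of it. The constant does not depend on $b$.

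Define
$$H(d)=\frac{e^{-T}I_1(y)}{2y}.$$
Both $I_0(y)$ and $I_1(y)/y$ are power series in $y^2$ with positive coefficients. Hence $H$ is positive, even, and decreasing in $|d|$, while $R$ is positive and decreases for $d\ge0$.

**Lemma 1.** *There is a constant $C$ such that, for large $T$, $|d|\le T$ and $z=d/\sqrt T$:*

*(a) $\sqrt{2\pi T}\,R(d)=e^{-z^2/2}+o(1)$ as $T\to\infty$, uniformly in $d$.*

*(b) Both $\sqrt T\,R(d)$ and $T^{3/2}H(d)$ are at most $Ce^{-z^2/8}$.*

*(c) If $|d|\le T/2$, then $T^{3/2}H(d)\ge e^{-z^2}/C$ and $H(d)/H(d/2)\le Ce^{-z^2/4}$.*

*Proof.* Both Bessel functions equal $e^y(2\pi y)^{-1/2}(1+O(1/y))$ as $y\to\infty$ (Watson, 1922, Chapter 7). For $|d|\le T/2$, the quantities $\sqrt T R(d)$ and $T^{3/2}H(d)$ are thus within constant factors of $e^{y-T}$. Moreover,
$$T-y=\frac{z^2T}{T+y}\in[z^2/2,\ z^2].$$
This proves (c), and (b) in this range. For $|d|>T/2$, part (b) follows from $H(d)\le H(T/2)$, $R(d)\le4R(T/2)$ and $z^2\le T$.

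If $|z|\le\log T$, then $y/T\to1$ and $T-y=z^2/2+o(1)$, which gives (a). For larger $|z|$, both sides of (a) tend to zero by (b). ∎

### 3.2 Simplifying the Equilibrium Conditions

Since $R(-d)-R(d)=2dH(d)$, we can write
$$V(s)=M-\sum_jw_js_j,\qquad w_j=\lambda_jd_jH(d_j), \tag{3}$$
where $M$ does not depend on $s$. The weight $w_j$ has the sign of $\delta_j$. The next lemma extends to several questions the comparison of pivot probabilities by which GST obtain their coin toss.

**Lemma 2.** *Let $t$ be an equilibrium. Every profile $t'$ with $\tau(t')=\tau(t)$ satisfies*
$$\sum_jw_j\big(\delta_j(t)-\delta_j(t')\big)\le0. \tag{4}$$
*Consequently:*

*(a) If some profile with the same turnout ties all questions, then so does $t$.*

*(b) The profile $t$ ties every neutral question.*

*Proof.* Insert (3) into (1). The term $M-c$ cancels, leaving (4). Part (a) follows because $w_j\delta_j(t)>0$ unless $\delta_j(t)=0$. For (b), let $t'$ be the average of $t$ over the coin of the neutral question $j$. This ties $j$ and changes no other margin, so $w_j\delta_j(t)\le0$. ∎

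The probability of an exact tie on a question is $e^{-T}I_0(y)$, whose derivative in $d$ is $-2dH(d)$. Thus (4) is the first-order condition for maximizing the stake-weighted expected number of ties at a given turnout. The agenda setter exploits this by adding questions that can be tied only in the way she wants.

## 4 Equilibrium Analysis

### 4.1 Coin-toss Equilibria

In GST, the coin toss coexists in large electorates with the no-queue equilibrium, in which only partisans vote. One neutral question removes this multiplicity.

**Theorem 1.** *Consider the single referendum with $pp_A<p_B$, and add a neutral question with stake $\lambda$. If*
$$(1+\lambda)\,\underline c<c<\lambda\,\overline c,$$
*then the referendum is a coin toss in every equilibrium. Such a $\lambda$ exists if and only if $c>c^*$, where $1/c^*=1/\underline c-1/\overline c$.*

*Proof.* The neutral question is tied, so it adds $\lambda g(T)/2$ to every $V(s)$.

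If $T<2Npp_A$, this exceeds $c$. Then everybody votes, contradicting $T<2Npp_A<N$.

If $T>2Np_B$, then $A$ leads and expects more than $Np_B>Npp_A$ votes. So some non-partisan $A$-supporters vote. Their benefit is at most $(1+\lambda)g(T)/2<c$, again a contradiction.

Hence $Npp_A\le T/2\le Np_B$. Some profile with this turnout ties both questions, and Lemma 2(a) applies. Finally, a suitable $\lambda$ exists exactly when $c/\overline c<c/\underline c-1$. ∎

Since $\overline c/\underline c\to\sqrt{p_B/(pp_A)}$, we have $c^*<\overline c$ for large $N$ whenever $4pp_A<p_B$. Theorem 1 then covers every cost above the Midcost window.

### 4.2 Reversing a referendum with three questions

To go beyond a tie, the agenda setter adds a neutral question and a set $D$ of $k$ further questions, which we call *decoys*. She fixes turnout levels $p<\tau_0<\tau_1<\tau_2<1$ and puts
$$\eta=\frac{\sqrt{\tau_2}-\sqrt{\tau_0}}k .$$
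The neutral question gets stake $\lceil\kappa\sqrt{\tau_0}\rceil$ and each decoy gets stake $\lceil\kappa\eta\rceil$. With these stakes, the neutral question alone sustains a turnout of about $\tau_0$, and ties on all decoys raise it to about $\tau_2$.

A *high-cost sequence* is a sequence of equilibria of this agenda along which $N\to\infty$ and $\kappa\to\infty$.

**Proposition 1.** *Suppose that:*

*(A) $\sqrt{\tau_2}-\sqrt{\tau_1}<\eta$.*

*(B) Every turnout in $[\tau_0,\tau_2]$ is attained by a profile that ties all decoys.*

*(C) Along every high-cost sequence whose turnout converges to a point of $[\tau_0,\tau_1)$, we have $z_i\to0$ for all $i\in D$.*

*Then every limit point of a high-cost sequence has turnout $\tau_2$ and ties all decoys.*

It remains to find decoys that can be tied at turnout $\tau_2$ only if the minority leads. Two are enough.

**Theorem 2.** *Consider the single referendum with $pp_A<p_B$. There are an agenda with three added questions and a constant $\theta>0$ such that, at high costs, $B$ wins with probability at least $1-e^{-\theta N}$ in every equilibrium.*

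*Proof.* For a small constant $x>0$, split the population as follows, and add a neutral question.

| Group | Share | Referendum | Decoy 1 | Decoy 2 |
|---|---|---|---|---|
| 1 | $p_A-px$ | $A$ | $+$ | $+$ |
| 2 | $px$ | $A$ | $-$ | $-$ |
| 3 | $p_B-2x$ | $B$ | $-$ | $-$ |
| 4 | $x$ | $B$ | $+$ | $-$ |
| 5 | $x$ | $B$ | $-$ | $+$ |

Let $u_l$ be the share of group $l$ times its turnout rate. Both decoys are tied if and only if $u_4=u_5$ and $u_1=u_2+u_3$. In that case the turnout and $A$'s margin are
$$\tau=2(u_2+u_3+u_4),\qquad \delta=2(u_2-u_4). \tag{5}$$
Put
$$\tau_0=pp_A+p_B,\qquad \tau_1=2p_B-4(1-p)x,\qquad \tau_2=2p_B-2(1-p)x .$$
For small $x$ we have $p<\tau_0<\tau_1<\tau_2<1$, and (A) holds.

The choice $u_2=u_4=u_5=px$, $u_3=\tau/2-2px$, $u_1=\tau/2-px$ ties all questions. It is feasible whenever
$$2pp_A+2p(1-p)x\le\tau\le\tau_1 .$$
For small $x$ the left endpoint is below $\tau_0$, so Lemma 2(a) gives (C).

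By (5), a profile that ties the decoys has turnout $\tau_2$ exactly when all members of groups 2 to 5 vote. This requires $u_1=p_B-(2-p)x$, which is feasible for small $x$. Condition (B) now follows by convexity.

At that profile $\delta=-2(1-p)x$. By Proposition 1, at high costs every equilibrium has $\delta\le-(1-p)x$, since otherwise we could form a high-cost sequence of exceptions. The claim follows from (2). ∎

### 4.3 Choosing the electorate

We now allow any original ballot. For $J\subseteq G$, let $p_J$ be the largest $p'\in[0,1]$ such that some $t\in[p',1]^S$ ties all questions in $J$. We call $p$ *regular* if it differs from each of these finitely many numbers. For the single referendum, every $p\ne p_B/p_A$ is regular.

**Theorem 3.** *Fix an original ballot, a regular $p$, a target $t^\circ\in[p,1]^S$ and $\varepsilon>0$. There is an agenda such that, at high costs, the aggregate $\bar t$ of every equilibrium satisfies*
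$$|\bar t(s)-t^\circ(s)|\le\varepsilon\qquad\text{for all }s\in S.$$

The proof has to overcome two obstacles. First, ties on the decoys must leave the electorate almost unrestricted at turnout $\tau_1$ and determine it completely at turnout $\tau_2$. By (A), these levels can differ only by $O(1/k)$. We use a chain of decoys, each of which halves a quantity, to make the difference exponentially small in $k$. Such chains are a familiar source of exponentially large weights in threshold logic (see Håstad, 1994).

Second, the original questions exert their own pull toward ties, and it may be impossible to tie them all. We arrange that every decoy has a small margin in every equilibrium. Its pull then dominates that of any original question that is not close.

Say that an outcome $\sigma\in\{+1,-1\}^G$ *can be enforced* if there are an agenda and $\theta>0$ such that, at high costs, $\sigma$ occurs with probability at least $1-e^{-\theta N}$ in every equilibrium.

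**Corollary 1.** *For regular $p$, an outcome $\sigma$ can be enforced if and only if some profile satisfies $\sigma_j\delta_j>0$ for all $j\in G$.*

*Proof.* Given such a profile, apply Theorem 3 with a small $\varepsilon$, and then (2). Conversely, a side that wins with probability above $1/2$ must lead, so the aggregate of an equilibrium is such a profile. ∎

For example, suppose that opinions are exchangeable across the questions, and that $+1$ is the majority side of each. Put $\Sigma=\sum_js_j$. The sum of the margins is smallest when $t=1$ on $\{\Sigma<0\}$ and $t=p$ elsewhere, and all margins are then equal. For regular $p$, all majorities can therefore be reversed at once if and only if
$$p\,\mathbb E[\Sigma^+]<\mathbb E[\Sigma^-].$$
With one question, this is the condition $pp_A<p_B$ of GST.

### 4.4 Low costs

Suppose that each original question $j$ has a strict majority for $+1$, and let $q_j<1/2$ be the share of its minority. The bound in the next theorem is the lower end of the Midcost window of that question.

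**Theorem 4.** *Suppose that $c<\frac12\lambda_jg(2Nq_j)$ for all $j\in G$. Then every extension, whatever its stakes, has an equilibrium in which all original majorities lead. In it, the majority on question $j$ loses with probability at most $\kappa/\lambda_j+o(1)$ as $N\to\infty$, uniformly over extensions.*

*Proof.* Let $K$ be the set of profiles with $\delta_j\ge0$ for all $j\in G$. It is compact and convex, and contains the profile $\mathbf 1$ in which everybody votes. By the Hartman–Stampacchia theorem, some $t\in K$ satisfies (1) for all $t'\in K$.

Suppose that $\delta_j(t)=0$ for some $j\in G$. Then $t\ne\mathbf 1$ and $T\le2Nq_j$. Hence $V(s)\ge\lambda_jg(T)/2>c$ for every $s$, and $t'=\mathbf 1$ violates (1).

So all original margins are strictly positive. A short step from $t$ toward any profile stays in $K$. Thus (1) holds for all profiles, and $t$ is an equilibrium.

If $t=\mathbf 1$, the probability bound follows from (2). Otherwise some group has $V(s)\le c$. Lemma 1(a) then gives $e^{-z_j^2/2}\le\kappa/\lambda_j+o(1)$, and (2) applies again. ∎

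This protection concerns only one equilibrium. Others can be bad even at very low costs.

**Proposition 2.** *Consider the single referendum with $pp_A<p_B$. There are an agenda with one added question and $\theta>0$ such that, for large $N$ and every $c\ge e^{-\theta N}$, some equilibrium lets $B$ win with probability at least $1-e^{-\theta N}$.*

### 4.5 Necessary ingredients

Our agendas use correlated opinions and an evenly divided question. Neither can be dropped.

**Proposition 3.** *(a) If opinions on a question are independent of the opinions on all other questions, a strict majority on it is never behind in equilibrium.*

*(b) If no question of an agenda, original or added, divides the population evenly, then the no-queue profile $t\equiv p$ is an equilibrium at high costs.*

*Proof.* (a) Let $+1$ be the majority side of question $j$, and suppose that $\delta_j(t)<0$. Let $t'$ be the conditional expectation of $t$ given the other opinions. This preserves the turnout and all other margins, and $\delta_j(t')>0$ by independence. Since $w_j<0$, this contradicts (4).

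(b) At $t\equiv p$, every $|z_j|$ is of order $\sqrt N$. For $\kappa\ge1$, the total stake is $O(\kappa)$. By Lemma 1(b), $V(s)/c\to0$ for every $s$. ∎

### 4.6 Summary

For the single referendum with $pp_A<p_B$ and large $N$, we have obtained the following picture.

1. If $c<\underline c$, every extension has an equilibrium in which $A$ leads.
2. Unless $c$ is exponentially small, one added question creates an equilibrium in which $B$ wins with probability close to one.
3. If $c>c^*$, one added question makes the coin toss the only equilibrium outcome.
4. If $c\sqrt N$ is large enough, three added questions make $B$ win with probability close to one in every equilibrium. A longer agenda makes almost all $B$-supporters vote and almost all non-partisan $A$-supporters abstain.

## 5 An equivalent model

The added questions in Theorems 2 and 3 have larger stakes than the original ones. A total stake of order $\kappa$ is unavoidable: by Lemma 1(b), a much smaller one would leave every non-partisan at home.

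Unequal stakes are not needed, however. A question with integer stake $n$ contributes the same amount to $V(s)$ as $n$ questions with stake $1$ on which opinions coincide. The two ballots therefore have the same equilibria. All added stakes in an agenda are integers, so Theorems 2 and 3 also hold with $O(\kappa)$ added questions of stake $1$. When $c$ is a fixed multiple of $N^{-1/2}$, the length of this ballot does not grow with the electorate.

## 6 Conclusion

With a single question, costs above and below the Midcost window both keep the majority ahead. The two options differ once the ballot can be extended. A cost below the window guarantees the majority at least one favorable equilibrium. A sufficiently high cost lets the agenda setter decide who votes in all equilibria.

We have determined the order of the cost at which this power appears, but not the constant. Our constructions also rely on a common voting cost, an exactly divided question, and free choice of the correlations between questions. It remains open how much control survives when costs are dispersed or when the added questions must come from a given pool.

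## 7 Appendix

### 7.1 Proofs of the main results

**Proof of Proposition 1.** Take a high-cost sequence along which the profiles converge, and let $\tau^*$ be the limiting turnout. Passing to a subsequence, assume that $z_i\to z_i^*\in[-\infty,\infty]$ for each $i\in D$.

The neutral question is tied, and the original stakes are negligible relative to $\kappa$. Lemma 1(a) therefore gives, for every group $s$,
$$\frac{V(s)}c\ \longrightarrow\ v:=\frac{\sqrt{\tau_0}+\eta\sum_{i\in D}e^{-(z_i^*)^2/2}}{\sqrt{\tau^*}} .$$
If $v>1$, everybody eventually votes, so $\tau^*=1$ and $v\le\sqrt{\tau_2}<1$. If $v<1$, eventually only partisans vote, so $\tau^*=p$ and $v\ge\sqrt{\tau_0/p}>1$. Hence $v=1$, that is,
$$\sqrt{\tau_2}-\sqrt{\tau^*}=\eta\sum_{i\in D}\big(1-e^{-(z_i^*)^2/2}\big). \tag{6}$$
In particular, $\tau^*\in[\tau_0,\tau_2]$, and $\tau^*=\tau_2$ if and only if all $z_i^*$ vanish. Condition (C) thus excludes $\tau^*<\tau_1$.

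Suppose that $\tau^*\in[\tau_1,\tau_2)$. By (A), the sum in (6) is less than $1$, so every $z_i^*$ is finite. By (B), for each late member $t$ of the sequence there are profiles with turnout $\tau(t)$ that tie all decoys. Among the linear constraints defining them, $t$ violates only the ties. By Hoffman's theorem, one such profile $t'$ lies within distance $C\max_{i\in D}|\delta_i(t)|$ of $t$. Inequality (4) then gives
$$\sum_{i\in D}\lambda_id_i^2H(d_i)\le C'\max_{i\in D}|d_i|\,\sum_{j\in G}\lambda_j|d_j|H(d_j).$$

Multiply by $\sqrt T$, and apply Lemma 1(c) on the left and Lemma 1(b) on the right. Since $|z|e^{-z^2/8}$ is bounded and the original stakes are fixed,
$$\kappa\eta\sum_{i\in D}z_i^2e^{-z_i^2}\le C''\max_{i\in D}|z_i| ,$$
with $C''$ independent of $N$ and $\kappa$. The $z_i$ are bounded and $\kappa\to\infty$, so all $z_i^*$ vanish. This contradicts (6).

Therefore $\tau^*=\tau_2$ and all $z_i^*=0$. In particular, $\delta_i\to0$ for all decoys. ∎

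**Proof of Theorem 3.** *Step 1: Parameters.* After an arbitrarily small change of the target, we may assume that $t^\circ\in(p,1)^S$ and that Lemma 3 below applies to $\tau_2:=\tau(t^\circ)$. Take $\gamma$ as in that lemma, with $\gamma\le p/2$ and $\gamma<\tau_2-p$. Put
$$\alpha(s)=\frac{t^\circ(s)-p}{1-p}\in(0,1),\qquad \bar\alpha=\sum_s\pi(s)\alpha(s),$$
so that $\tau_2=\bar\alpha+p(1-\bar\alpha)$.

Fix an integer $r$ with $2^{-r}<\min\{\gamma/8,\ \min_s\alpha(s)\}$. For an integer $n>r$, put
$$\nu=2^{r-n},\qquad \beta=\frac{\tau_2-\nu\bar\alpha}{2^r+1-\nu}\in(0,2^{-r}),\qquad \tau_0=\tau_2-\frac\gamma2,\qquad \tau_1=\tau_2-\nu .$$
The definition of $\beta$ says that
$$\tau_2=(2^r+1)\beta+\nu(\bar\alpha-\beta). \tag{7}$$

There will be $k=2(2^{r+1}n+1)$ decoys. As $n$ grows, $\eta$ is of order $1/n$, whereas $\nu$ decays exponentially. We fix $n$ so large that (A) holds, $\tau_0<\tau_1$, and $p\tau_2+\nu\le p$.

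*Step 2: The agenda.* Give each member of the original group $s$ three independent labels:

- a *role*, which is "anchor", "in" or "out" with probabilities $\beta$, $\alpha(s)-\beta$ and $1-\alpha(s)$;
- a *cell*, uniform on $\{1,\dots,2^r\}$;
- a *level* $\ell\in\{0,\dots,n\}$, with $\mathbb P(\ell\ge l)=2^{-l}$ for $0\le l\le n$.

A *comparison* is a pair $(E,F)$ of disjoint sets of citizens. We use two kinds.

1. For each of the roles "in" and "out", each cell, and each $l\in\{0,\dots,n-1\}$, let $E$ and $F$ consist of the citizens of that role and cell with $\ell=l$ and with $\ell>l$, respectively.
2. In one final comparison, $E$ consists of the anchors. The set $F$ consists of the "in" citizens with $r\le\ell<n$ and the "out" citizens with $\ell\ge r$.

In each case, $E\cup F$ has population share at most $2^{1-r}\le\gamma/4$.

For each comparison, give every citizen a fresh fair coin $\xi\in\{+1,-1\}$ and add two decoys. Opinions on these two decoys are
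$$(+1,+1)\text{ in }E,\qquad(-1,-1)\text{ in }F,\qquad(\xi,-\xi)\text{ elsewhere}.$$
Finally, add a neutral question and choose the stakes as in Section 4.2. The groups of the extension are the combinations of original group, labels and coins.

For a profile $t$ and a set $E$ of groups, write $u(E)=\sum_{s\in E}\pi(s)t(s)$. The two decoys of a comparison have margins $a+b$ and $a-b$, where $a=u(E)-u(F)$ and $b$ is the contribution of the remaining citizens. If both decoys are tied, then $u(E)=u(F)$. The converse holds for profiles that do not depend on the coins.

*Step 3: Ties at turnout $\tau_2$ determine the profile.* Suppose that $u(E)=u(F)$ in all comparisons of the first kind. By induction on $l$ and summation over cells,
$$u(\text{in},\,\ell\ge l)=2^{-l}u(\text{in}),\qquad u(\text{out},\,\ell\ge l)=2^{-l}u(\text{out})\qquad(0\le l\le n).$$
The final comparison is then balanced if and only if
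$$2^ru(\text{anchor})=(1-\nu)\,u(\text{in})+u(\text{out}),$$
or equivalently
$$\tau=(2^r+1)\,u(\text{anchor})+\nu\,u(\text{in}). \tag{8}$$

By (7), the right-hand side of (8) is at most $\tau_2$, with equality exactly when all anchors and all "in" citizens vote. Hence, in a profile with turnout $\tau_2$ that ties all decoys, these citizens vote and
$$u(\text{out})=\tau_2-\bar\alpha=p(1-\bar\alpha).$$
So among the "out" citizens only partisans vote. The aggregate of this profile is $\alpha+p(1-\alpha)=t^\circ$. Conversely, this profile does tie all decoys.

*Step 4: Ties at lower turnout leave the aggregate free.* We claim that every original profile $\hat t\in[p+\gamma,1-\gamma]^S$ with $\tau(\hat t)\le\tau_1$ is the aggregate of a profile that ties all decoys.

For $x\in[p,1]$, let the anchors vote at rate $x$, and let all other members of the original group $s$ vote at rate
$$\frac{\hat t(s)-\beta x}{1-\beta}.$$
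This rate lies in $[p,1]$ because $\beta<\gamma$, and the aggregate is $\hat t$. The profile ignores cells, levels and coins, so it ties all decoys of the first kind.

At $x=1$, the right-hand side of (8) is at least $(2^r+1)\beta\ge\tau_2-\nu\ge\tau(\hat t)$. At $x=p$, it is at most $p\tau_2+\nu\le p\le\tau(\hat t)$. By continuity, some $x$ satisfies (8), which proves the claim.

Lemma 3, applied to the constant profile $\tau_0$, supplies such a $\hat t$ with turnout $\tau_0$. Together with Step 3 and convexity, this proves (B).

*Step 5: In every equilibrium, each decoy has margin at most $\gamma/2$.* Let $t$ be an equilibrium. Consider the two decoys of a comparison, with margins $a+b$ and $a-b$ and weights $w$ and $w'$.

Averaging $t$ over the coin of this comparison changes both margins to $a$ and preserves all other margins. By (4),
$$(w-w')\,b\le0 .$$
If $|b|>|a|$, then $w$ has the sign of $b$ and $w'$ has the opposite sign, which contradicts this inequality. Hence $|b|\le|a|\le\gamma/4$, and both margins have absolute value at most $\gamma/2$.

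*Step 6: Condition (C).* Take a high-cost sequence whose turnout converges to a point of $[\tau_0,\tau_1)$. Its late members $t$ satisfy $\tau_2-\gamma\le\tau(t)\le\tau_1$. Put
$$J=\{j\in G:|\delta_j(t)|\le\gamma\}.$$
Apply Lemma 3 to the aggregate of $t$, and then Step 4. This yields a profile $t'$ that has the same turnout as $t$, has the same margins on $J$, and ties all decoys. The neutral question has weight zero, so (4) gives
$$\sum_{i\in D}w_i\delta_i(t)\le2\sum_{j\in G\setminus J}|w_j|\le2\Lambda NH(\gamma N),\qquad\text{where }\Lambda=\sum_{j\in G}\lambda_j .$$

By Step 5 and $\lambda_i\ge1$, each term on the left is at least $d_i^2H(\gamma N/2)/N$. Since $\gamma N\le T/2$ and $T\le N$, Lemma 1(c) gives
$$d_i^2\le2\Lambda N^2\,\frac{H(\gamma N)}{H(\gamma N/2)}\le2C\Lambda N^2e^{-\gamma^2N/4}\longrightarrow0 .$$
This proves (C).

*Step 7: Conclusion.* By Proposition 1 and Step 3, the aggregates converge to $t^\circ$ along every high-cost sequence. If no suitable $N_0$ and $\kappa_0$ existed, we could choose a high-cost sequence whose aggregates stay away from $t^\circ$. This proves the theorem. ∎

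**Proof of Proposition 2.** Put $x=(p_B-pp_A)/2$. Let question 1 be the referendum, with $A$ as its $+1$ side. Add question 2 with stake $\lceil3\kappa\rceil$, and take the groups
$$X=(+,+),\qquad Y=(-,+),\qquad Z=(-,-),$$
with shares $p_A$, $x$ and $p_B-x$.

Let $t(Z)=1$ and $t(Y)=p$, and vary $t(X)$ so that $d_2$ ranges over $[1,Npx/2]$. This is feasible, since
$$p_At(X)=p_B-(1+p)x+\delta_2\in[pp_A,p_A].$$
Throughout this range, $\delta_1=\delta_2-2px\le-px$.

At $d_2=1$, Lemma 1(a) gives $V(X)\ge(3+o(1))c>c$. Put $\theta=p^2x^2/64$. At $d_2=Npx/2$, Lemma 1(b) gives $V(X)\le(2+3\kappa)e^{-2\theta N}$ for large $N$. This is less than $c$ for large $N$ and all $c\ge e^{-\theta N}$. Hence $V(X)=c$ at some intermediate value of $d_2$.

At that value, (3) gives $V(Y)-V(X)=2w_1<0$. It also gives
$$V(Z)-V(X)=2(w_1+w_2)\ge2\big(H(Npx/2)-NH(Npx)\big),$$
which is positive for large $N$ by Lemma 1(c). The profile is therefore an equilibrium, and (2) gives the probability bound. ∎

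### 7.2 An auxiliary result

**Lemma 3.** *Let $p$ be regular. For all but finitely many $\tau_2\in(p,1)$, every sufficiently small $\gamma>0$ has the following property. Suppose that $J\subseteq G$ and that an original profile $t$ satisfies*
$$|\tau(t)-\tau_2|\le\gamma,\qquad|\delta_j(t)|\le\gamma\quad(j\in J).$$
*Then some $\hat t\in[p+\gamma,1-\gamma]^S$ has the same turnout as $t$ and the same margins on $J$.*

*Proof.* For $J\subseteq G$, let $\mathcal T_J$ be the set of turnouts of profiles that tie $J$. It is empty or a compact interval. We exclude the endpoints of these intervals as values of $\tau_2$. There are finitely many sets $J$, so we can treat them one at a time.

If $\tau_2\notin\mathcal T_J$, then by compactness no profile satisfies the hypothesis once $\gamma$ is small.

Otherwise, $\tau_2$ is interior to $\mathcal T_J$. Then $p\le p_J$, and hence $p<p_J$ by regularity. Scaling down slightly a vector in $[p_J,1]^S$ that ties $J$ gives a profile in $(p,1)^S$ that ties $J$. Mix this profile, with a small positive weight, with a profile that ties $J$ and has a suitable turnout near $\tau_2$. The result is a profile $t^J\in(p,1)^S$ that ties $J$ and has turnout exactly $\tau_2$.

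Let $L$ be the linear map $t\mapsto\big(\tau(t),(\delta_j(t))_{j\in J}\big)$, and let $L^+$ be a linear right inverse of $L$ on its range. Put
$$\hat t=t^J+L^+(Lt-Lt^J).$$
Then $L\hat t=Lt$ and $\|\hat t-t^J\|=O(\gamma)$. For small $\gamma$, it follows that $\hat t\in[p+\gamma,1-\gamma]^S$. ∎
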